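\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bU}{\mathbf{U}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bDe}{\boldsymbol{\Delta}}
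\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Optimal coefficient sampling for sketched FEM]{Optimal Coefficient Sampling for Sketched Finite Element Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many entries of a positive diagonal parameter matrix $\bP$ must be evaluated to approximate the projected $s\times s$ finite element matrix $\bU^\top\bP\bU$ within a factor $1\pm\epsilon$, with probability $1-\delta$. Polydorides, Wu, Noori, Vandierendonck and Woods showed that $O(\beta^{-1}\epsilon^{-2}s\log(s/\delta))$ parameter-oblivious samples suffice if $\bP$ inflates no leverage score of $\bU$ by more than $1/\beta$. We prove that only a fraction $O(\epsilon+h^2)$ of such a sample has to be evaluated, where $h\le1$ is the Hellinger distance between the leverage distributions of $\bU$ and $\bP^{1/2}\bU$. Thus $\epsilon^{-2}$ improves to $\epsilon^{-1}$ when $h^2\le\epsilon$. The estimator does not know $h$, uses one round of adaptation, and works under a weaker hypothesis that admits arbitrarily large inflation on some rows. For $h^2\ge s^{-1/2}$ we prove that the new bound is optimal up to an absolute constant, and that no parameter-oblivious method improves on the earlier one. A variant with a normwise error guarantee reduces the arithmetic as well.
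\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Calibration, uncertainty quantification and online monitoring call on the Finite Element Method (FEM) to solve one model for many different coefficient fields. Projection onto a reduced basis makes each linear system small \cite{BCOW}, but the small system still has to be assembled. Without an affine parametrisation this means visiting every element and evaluating the coefficient there, and an evaluation can itself be expensive when it comes from a long random-field expansion or a constitutive model.

Randomised Numerical Linear Algebra shortens the assembly by sampling. Leverage-score sampling of graphs \cite{SS} was carried over to stiffness matrices in \cite{AT} and to projected parametric systems in \cite{LWKP}. Our starting point is the main theorem of Polydorides, Wu, Noori, Vandierendonck and Woods \cite[Theorem 5.2]{PWNVW}. If probabilities that ignore the parameters are at least $\beta$ times the true leverage probabilities, then
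\begin{equation}\label{old}
O\Bigl(\frac{s}{\beta\epsilon^2}\log\frac{2s}{\delta}\Bigr)
\end{equation}
samples give a $(1\pm\epsilon)$ spectral approximation of the projected matrix. The control variates of \cite{PWNVW} lower the Frobenius variance, but are not shown to improve \eqref{old}. Linear-size sparsifiers, from \cite{BSS} to the recent \cite{RR,Vaughn}, remove the logarithm, but they read every coefficient. The refinement schemes of \cite{CLMMPS,TN,HA} steer the probabilities towards the true leverage scores, and thus aim at \eqref{old} with $\beta=1$.

For scalars, importance sampling from the ideal distribution has zero variance. Leverage-score sampling loses this property for $s\ge2$: exact scores still leave a Monte Carlo error. We recover a quantitative form of the property for matrices. Our contributions are:
\begin{itemize}
\item an estimator with the accuracy guarantee of \cite{PWNVW} that evaluates only
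\begin{equation}\label{new}
O\Bigl((\epsilon+h^2)\,\frac{s}{\beta\epsilon^2}\log\frac{2s}{\delta}\Bigr)
\end{equation}
coefficients, where $h\in[0,1]$ is the Hellinger distance between the oblivious and the true leverage distributions (theorem \ref{main}), and a variant that also saves arithmetic (theorem \ref{fast}),
\item a weaker hypothesis on $\beta$, which for lognormal fields holds uniformly in the mesh size, and under which \eqref{old} is still attained obliviously (theorem \ref{clip}), and
\item lower bounds showing that \eqref{new} is optimal among all randomised algorithms, and that \eqref{old} is optimal among oblivious ones even for small $h$ (theorem \ref{lower}).
\end{itemize}

Several ingredients have precedents. Allocating samples by variance goes back to Neyman \cite{Neyman}. The work closest to our adaptive step is that of Heinrich \cite{Heinrich}, who proved that adaptation gives a polynomial gain in estimating a vector of means. His setting corresponds to diagonal matrices, for which the strata are given in advance. In general there are no strata, and we learn the allocation by matrix multiplicative weights \cite{TRW}, in a form related to stochastic maximum-likelihood state tomography \cite{LHL}. Our control variate is a ratio of Christoffel functions, whose convergence to the underlying weight is classical for orthogonal polynomials \cite{MNT}. Other sources are credited where they are used.

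Section 2 sets up the projected system and the cost model. Section 3 recalls the earlier theorem and introduces our measures of mismatch. Section 4 analyses two auxiliary sketches, and section 5 combines them into the main results and establishes optimality. Section 6 treats two families of coefficient fields. The longer proofs are in the appendices.

\subsection{Notation}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\{N\}=\{1,\dots,N\}$. We write $\hat\bY\approx_\epsilon\bY$ for $(1-\epsilon)\bY\preceq\hat\bY\preceq(1+\epsilon)\bY$. Throughout, $0<\epsilon,\delta\le\frac12$, $0<\beta\le1$ and
$$L\doteq\log(2s/\delta).$$
The letter $C$ denotes absolute constants that may change between occurrences.

\section{Finite element method preliminaries}

Linear elements for $-\nabla\cdot p\nabla u=f$ on a domain in $\mathbb{R}^d$, with Dirichlet conditions, give a stiffness matrix $\bD^\top\bP\bD$. Here $\bD$ is the discrete gradient, into which we absorb the element volumes, and $\bP=\mathrm{diag}(p_1,\dots,p_N)\succ0$ holds the coefficients. Let the $s$ columns of $\boldsymbol{\Phi}$ span a reduced space. Following \cite{PWNVW}, a thin singular value decomposition $\bD\boldsymbol{\Phi}=\bU\boldsymbol{\Sigma}\mathbf{V}^\top$ turns the Galerkin equations into a system with matrix
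$$
\bY=\bY(\bP)\doteq\bU^\top\bP\bU=\sum_{i=1}^Np_i\,\bu_i\bu_i^\top,\qquad \bU^\top\bU=\bI,
$$
where $\bu_i\in\mathbb{R}^s$ is the $i$th row of $\bU$, written as a column. Zero rows are discarded. If $\hat\bY\approx_\epsilon\bY$, then $\hat\bY$ is positive definite, and for any fixed right hand side it gives the Galerkin solution with relative energy error at most $\epsilon/(1-\epsilon)$.

\begin{definition}
The matrix $\bU$ is known offline, and an \emph{evaluation} returns one chosen entry $p_i$. The task is to produce $\hat\bY\approx_\epsilon\bY(\bP)$ from few evaluations. An algorithm is \emph{parameter-oblivious} if it chooses the indices to evaluate independently of $\bP$.
\end{definition}

\section{Randomised sketching}

The leverage scores of $\bU$ are $\ell_i=\|\bu_i\|^2$. The leverage distributions of $\bU$ and $\bP^{1/2}\bU$, and their ratio, are
$$
\xi_i=\frac{\ell_i}{s},\qquad \xi_i(\bP)=\frac{p_i\,\bu_i^\top\bY^{-1}\bu_i}{s},\qquad r_i=\frac{\xi_i(\bP)}{\xi_i}.
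$$
The hypothesis of \cite[Theorem 5.2]{PWNVW} is
\begin{equation}\label{strong}
r_i\le1/\beta\quad\text{for all }i\in\{N\}.
\end{equation}
Its conclusion is that the average $\bar\bY$ of $\nu$ Bernoulli sketches with probabilities $\min\{1,c\xi_i\}$ satisfies $\bar\bY\approx_\epsilon\bY$ with probability $1-\delta$ once $\nu c\ge(6+2\epsilon)sL/(3\beta\epsilon^2)$.\footnote{We read the matrix $\bar\bS^\top\bar\bS$ in that statement as $\nu^{-1}\sum_t\bS_t^\top\bS_t$, which is the matrix treated in its proof.} We allow rows to violate \eqref{strong}, provided that they carry little energy.

\begin{assumption}\label{tail}
$\displaystyle\sum_{i:\,r_i>1/\beta}p_i\,\bu_i\bu_i^\top\preceq\frac\epsilon4\,\bY$.
\end{assumption}

Under \eqref{strong} the sum is empty. Whereas $\beta$ describes the worst rows, the Hellinger and total variation distances describe the average mismatch:
$$
h^2\doteq\frac12\sum_i\xi_i(\sqrt{r_i}-1)^2,\qquad \tau\doteq\frac12\sum_i\xi_i|r_i-1|.
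$$
They satisfy $h^2\le\tau\le\min\{1,\sqrt2\,h\}$. Small distances alone do not help a plain average. For $\bP=\bI$ we have $h=0$, yet the mean $\bar\bY$ of $m$ independent draws of $\bu_i\bu_i^\top/\xi_i$, $i\sim\bxi$, has $\E\|\bar\bY-\bI\|^2\ge s^{-1}\E\|\bar\bY-\bI\|_{\mathrm F}^2=(s-1)/m$.

We use the matrix Bernstein inequality in the following form.

\begin{lemma}[{\cite[Corollary 6.2.1]{Tropp}}]\label{bern}
Let $\bW$ be a random symmetric $s\times s$ matrix with $\|\bW\|\le B$ and $\|\E\bW^2\|\le V$. If $m\ge L\bigl(2V/\alpha^2+4B/(3\alpha)\bigr)$, the mean of $m$ independent copies of $\bW$ is within $\alpha$ of $\E\bW$ in spectral norm with probability at least $1-\delta$.
\end{lemma}

When $\bW\succeq0$ one may take $V=B\|\E\bW\|$.

Our negative examples use the \emph{block matrix} $\bU_J$. It has $s$ blocks of $J$ rows, with $\bu_i=\mathbf{e}_j/\sqrt J$ throughout block $j$, so $\bY(\bP)$ is the diagonal matrix of block means of $\bP$. Up to row signs, this is the matrix of $s$ coarse hat functions with disjoint supports on a uniform mesh of right triangles, with a diagonal coefficient tensor.

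\section{Error analysis}

\subsection{On the clipped sketch}

Draw $i_1,\dots,i_n$ independently from $\bxi$, and for $\bX\succ0$ put
\begin{equation}\label{Fdef}
F(\bX)=\frac1n\sum_{t=1}^n\min\Bigl\{\frac{p_{i_t}}{\xi_{i_t}},\ \frac{2s}{\beta\,\bu_{i_t}^\top\bX^{-1}\bu_{i_t}}\Bigr\}\bu_{i_t}\bu_{i_t}^\top,
\qquad
\bX_0=\frac1n\sum_{t=1}^n\frac{p_{i_t}}{\xi_{i_t}}\bu_{i_t}\bu_{i_t}^\top .
\end{equation}
The \emph{clipped sketch} is the result of $\lceil4L\rceil$ iterations of $\bX_{j+1}=F(\bX_j)$.

\begin{theorem}\label{clip}
Let assumption \ref{tail} hold, let $\epsilon/2\le\alpha\le1/2$, and let $n\ge40sL/(\beta\alpha^2)$. With probability at least $1-3\delta$, all iterates are positive definite and the clipped sketch $\bX$ satisfies $\bX\approx_\alpha\bY$.
\end{theorem}

\begin{proof}
See appendix \ref{Aclip}.
\end{proof}

Taking $\alpha=\epsilon$ extends the oblivious bound \eqref{old} to assumption \ref{tail}. We shall mainly use $\alpha=\sqrt\epsilon/2$, which costs $O(sL/(\beta\epsilon))$ evaluations.

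The iteration is that of a Huber-type $M$-estimator of scatter \cite{Maronna}, and monotonicity is a known tool for such equations \cite{CPS}. Ostrovskii and Rudi \cite{OR} prove a comparable bound under a kurtosis condition, using a fresh batch at each step and a number of steps that grows with the condition number. Here one sample suffices and no condition number enters.

\begin{remark}
The plain average can fail under assumption \ref{tail}, whatever the sample size $n\ge s$. On $\bU_J$, with rational $\epsilon$ and suitable $J$, put $p_i=4n/s$ on a fraction $\epsilon s/(16n)$ of each block and $p_i=1$ elsewhere. The assumption holds with $\beta=1$, and $\|\bY\|\le9/8$. If $s\ge16/\epsilon$, a large entry is drawn with probability at least $1-1/e$, and then $\|\bX_0\|\ge4$.
\end{remark}

\subsection{On the residual sketch}

Subtracting a control variate leaves a matrix of the form
\begin{equation}\label{resid}
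\bDe=s\sum_iq_iz_i\,\bv_i\bv_i^\top,\qquad\text{where}\quad \|\bv_i\|\le1,\quad |z_i|\le b,\quad s\sum_iq_i\bv_i\bv_i^\top\preceq K\bI .
\end{equation}
The probability vector $\bq$, the vectors $\bv_i$ and the bound $b$ are known, and each $z_i$ costs one evaluation. For samples from $\bq$, lemma \ref{bern} is governed by the largest eigenvalue of $s\sum_iq_iz_i^2\bv_i\bv_i^\top$. Algorithm \ref{alg:res} replaces it with $\sum_iq_iz_i^2$, which for unit vectors is the \emph{average} eigenvalue and can be $s$ times smaller. It learns a quadratic form that is large in the directions of high variance, and tilts $\bq$ by that form. As in \cite{DKLR}, a stopping time serves as the variance estimate.

\begin{algorithm}[H]
\caption{Two-batch residual sketch}\label{alg:res}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bq$, $(\bv_i)$, $b$, accuracy $\alpha\in(0,b]$ and $\delta$. Set $k=\lceil sL\rceil$, $n=\lceil kb/\alpha\rceil$, $\bS_0=\mathbf{0}$.
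\STATE Draw $i_1,\dots,i_n$ independently from $\bq$ and evaluate $z_{i_1},\dots,z_{i_n}$.
\STATE Draw independent Bernoulli variables $\gamma_t$ with means $z_{i_t}^2/b^2$. Let $T$ be the first $t$ with $\gamma_1+\dots+\gamma_t=k$, or $T=n$ if there is none.
\FOR{$t=1$ \textbf{to} $T$}
\STATE $\bR_t=e^{\bS_{t-1}}/\Tr e^{\bS_{t-1}}$, \quad $a_t(i)=1+s\,\bv_i^\top\bR_t\bv_i$, \quad $\bS_t=\bS_{t-1}+\gamma_t\bv_{i_t}\bv_{i_t}^\top/a_t(i_t)$.
\ENDFOR
\STATE Set $\bar\bR=T^{-1}\sum_{t\le T}\bR_t$, \ $\bar a(i)=1+s\,\bv_i^\top\bar\bR\bv_i$ \ and \ $Z=\sum_iq_i\bar a(i)$.
\STATE Draw $m=\lceil18Zn^2/T\rceil$ indices independently from $\pi_i=q_i\bar a(i)/Z$ and evaluate them.
\STATE \textbf{Return:} the mean $\hat\bDe$ of $sZz_i\bv_i\bv_i^\top/\bar a(i)$ over these $m$ indices.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{adapt}
In the setting \eqref{resid}, with probability at least $1-3\delta$, algorithm \ref{alg:res} achieves $\|\hat\bDe-\bDe\|\le\alpha$ and makes at most
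$$
C(1+K)\,sL\Bigl(\frac b\alpha+\frac{1}{\alpha^2}\sum_iq_iz_i^2\Bigr)
$$
evaluations.
\end{theorem}

\begin{proof}
See appendix \ref{Aadapt}.
\end{proof}

The theorem applies directly to the region-wise constant control variates $(t_i)$ of \cite{PWNVW}, with $\bq=\bxi$, $\bv_i=\bu_i/\|\bu_i\|$, $z_i=p_i-t_i$ and $K=1$. At low sampling rates the Frobenius variance minimised there is proportional to $\sum_i\xi_i(p_i-t_i)^2$. One adaptive round therefore converts that variance reduction into a spectral norm guarantee.

\section{Sketch variance reduction}

\subsection{Control variates from leverage scores}

By the definition of $r_i$,
$$
p_i=r_i\cdot\frac{\ell_i}{\bu_i^\top\bY^{-1}\bu_i}.
$$
If most $r_i$ are near one, the second factor predicts $p_i$ from the small matrix $\bY$ alone, with no mesh partition or smoothness assumption. We substitute a pilot estimate $\bY_0$ for $\bY$. A pilot of accuracy $\sqrt\epsilon$ is enough, since its error enters the variance squared. In whitened coordinates we use
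\begin{equation}\label{white}
\bv_i=\frac{\bY_0^{-1/2}\bu_i}{\|\bY_0^{-1/2}\bu_i\|},\qquad
g_i=\min\Bigl\{\frac{p_i\,\bu_i^\top\bY_0^{-1}\bu_i}{s\xi_i},\ \frac2\beta\Bigr\},
\end{equation}
so that the prediction reads $g_i\approx1$.

Rows with small $r_i$ pose a difficulty. After whitening they may all point in nearly the same direction, making $K$ in \eqref{resid} of order $s$, and we cannot identify them without evaluating them. We remove the excess with a packing semidefinite program, of a kind familiar in robust statistics \cite{CDG}, which needs no further evaluations. The removed rows are sampled without a control variate.

\begin{algorithm}[H]
\caption{Sketch with leverage control variates}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\beta,\epsilon,\delta$.
\STATE Compute the clipped sketch $\bY_0$ from $\lceil160sL/(\beta\epsilon)\rceil$ samples.
\STATE Draw a pool of $M=\lceil300sL/(\beta\epsilon^2)\rceil$ independent indices from $\bxi$, \emph{without evaluating them}. Let $\bq$ be their empirical distribution.
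\STATE Maximise $\sum_iq_i\theta_i$ over $\theta_i\in[0,1]$, for $i$ in the pool, subject to $s\sum_iq_i\theta_i\bv_i\bv_i^\top\preceq7\bI$. Put $\mathcal I=\{i:\theta_i\ge1/2\}$ and $\zeta=\sum_{i\notin\mathcal I}q_i$.
\STATE Obtain $\hat\bDe$ from algorithm \ref{alg:res} with $b=2/\beta$ and $\alpha=\epsilon/6$. Use $z_i=g_i-1$ on $\mathcal I$, and replace $z_i$ and $\bv_i$ by zero outside $\mathcal I$.
\STATE Draw $\lceil2\zeta M\rceil$ independent indices from $\bq$ conditioned on $i\notin\mathcal I$, and let $\hat\bE$ be the mean of $s\zeta g_i\bv_i\bv_i^\top$ over them. If $\zeta=0$, put $\hat\bE=\mathbf{0}$.
\STATE \textbf{Return:} $\hat\bY=\bY_0^{1/2}\bigl(s\sum_{i\in\mathcal I}q_i\bv_i\bv_i^\top+\hat\bDe+\hat\bE\bigr)\bY_0^{1/2}$.
\end{algorithmic}
\end{algorithm}

The pilot indices and the first batch of algorithm \ref{alg:res} do not depend on $\bP$. All other indices can be chosen once these have been evaluated, so there are two batches in total. To state the main result in its sharpest form, define
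$$
\mathcal D\doteq\sum_i\xi_i\min\{|r_i-1|,1/\beta\}^2+\frac1\beta\sum_{i:\,r_i<1/2}\xi_i .
$$

\begin{theorem}\label{main}
Let $\bU\in\mathbb{R}^{N\times s}$ have orthonormal columns and let $\bP\succ0$ satisfy assumption \ref{tail}, as it does whenever \eqref{strong} holds. Algorithm \ref{alg:main} uses at most $CsL/(\beta\epsilon^2)$ rows of $\bU$, all drawn from $\bxi$ independently of $\bP$. With probability at least $1-9\delta$ it returns
$$
(1-\epsilon)\bY(\bP)\preceq\hat\bY\preceq(1+\epsilon)\bY(\bP),
$$
and the number of entries of $\bP$ that it evaluates is at most
$$
CsL\Bigl(\frac1{\beta\epsilon}+\frac{\mathcal D}{\epsilon^2}\Bigr).
$$
Moreover $\mathcal D\le36h^2/\beta$, so this number is at most $C(\epsilon+h^2)\,sL/(\beta\epsilon^2)$.
\end{theorem}

\begin{proof}
See appendix \ref{Amain}.
\end{proof}

Running the algorithm with $\delta/9$ changes only the constant. The count is never of larger order than \eqref{old}, and for $h^2\le\epsilon$ it is smaller by a factor of order $\epsilon$. If every $r_i\ge1/2$, then $\mathcal D$ is at most the $\chi^2$-divergence $\sum_i\xi_i(r_i-1)^2$, and $\beta$ leaves the $\epsilon^{-2}$ term altogether. No bound on the contrast of $\bP$ or the condition number of $\bY$ is needed.

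\subsection{Control variates with a precomputed mean}

Algorithm \ref{alg:main} saves evaluations but not arithmetic, since it processes the whole pool. To save both we use the predictor $\bu_i^\top\bY\bu_i/\ell_i$. It is linear in $\bY$, so the mean of the control variate is given by a map
$$
\mathcal T[\bX]\doteq\sum_i\ell_i^{-1}(\bu_i^\top\bX\bu_i)\,\bu_i\bu_i^\top
$$
that can be stored offline in $s^4$ numbers. The error of this predictor is also controlled by the leverage distributions.

\begin{lemma}\label{comm}
For every $\bP\succ0$, \ $\sum_i\xi_i\bigl(p_i-\bu_i^\top\bY\bu_i/\ell_i\bigr)^2\le\|\bP\|\,\|\bY\|\,\tau$.
\end{lemma}

\begin{proof}
Put $\bE=\bU^\top\bP^2\bU-\bY^2=\bU^\top\bP(\bI-\bU\bU^\top)\bP\bU\succeq0$. By Cauchy--Schwarz, $s$ times the left side is at most $\sum_i\|(p_i\bI-\bY)\bu_i\|^2=\Tr\bE\le\|\bY\|\Tr(\bY^{-1}\bE)$. Finally, $\Tr(\bY^{-1}\bE)=s\sum_ip_i(\xi_i(\bP)-\xi_i)\le s\|\bP\|\tau$.
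\end{proof}

\begin{theorem}\label{fast}
After offline preprocessing of $\bU$ into $O(Ns+s^4)$ numbers, there is a two-batch algorithm with the following guarantee under assumption \ref{tail}. With probability at least $1-6\delta$ it achieves $\|\hat\bY-\bY\|\le\epsilon\|\bY\|$, draws and evaluates at most
$$
m=C(\epsilon+\tau)\frac{sL}{\beta\epsilon^2}
$$
indices in total, and uses $O\bigl(s^4L+ms^2\log(N/\delta)\bigr)$ arithmetic operations, counting an $s\times s$ eigendecomposition as $O(s^3)$.
\end{theorem}

\begin{proof}
See appendix \ref{Afast}.
\end{proof}

For comparison, summing the rank-one terms of \eqref{old} takes $s^3L/(\beta\epsilon^2)$ operations in order of magnitude. The guarantee of theorem \ref{fast} is normwise, so obtaining $\hat\bY\approx_\epsilon\bY$ from it requires dividing $\epsilon$ by the condition number of $\bY$.

\subsection{Optimality}

The lower bounds hold for the weaker normwise error, for the smaller class defined by $\tau$, and for well-conditioned $\bY$. They therefore apply to both preceding theorems.

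\begin{theorem}\label{lower}
Let $\beta\le1/2$, $\epsilon\le1/20$, $\delta\le1/64$ and $2/s\le\tau_0\le1$, and take $\bU=\bU_J$ with $J$ sufficiently large. Let $\mathcal P$ consist of the diagonal matrices with entries in $\{1,1/\beta\}$ for which $\bI\preceq\bY\preceq2\bI$ and $\tau\le\tau_0$. All of them satisfy \eqref{strong}.

Suppose that a randomised algorithm makes at most $m$ evaluations and, for each $\bP\in\mathcal P$, achieves $\|\hat\bY-\bY\|\le\epsilon\|\bY\|$ with probability at least $1-\delta$. Then
$$
m\ge\frac{(\epsilon+\tau_0)\,s}{1600\,\beta\epsilon^2}\log\frac{s\tau_0}{32\delta}.
$$
If the algorithm is parameter-oblivious, the same bound holds with $\epsilon+\tau_0$ replaced by $1$.
\end{theorem}

\begin{proof}
See appendix \ref{Alower}.
\end{proof}

\begin{corollary}\label{rate}
Let $\beta,\epsilon,\delta$ be as in theorem \ref{lower}, $s\ge4$ and $s^{-1/2}\le h_0^2\le1$. In the worst case over all $\bU$ and $\bP$ satisfying \eqref{strong} and $h\le h_0$, the number of evaluations needed for $\hat\bY\approx_\epsilon\bY$ with probability $1-\delta$ is
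$$
\Theta\Bigl((\epsilon+h_0^2)\frac{sL}{\beta\epsilon^2}\Bigr)\ \text{ for general algorithms,}\qquad
\Theta\Bigl(\frac{sL}{\beta\epsilon^2}\Bigr)\ \text{ for parameter-oblivious ones.}
$$
\end{corollary}

\begin{proof}
For the upper bounds use theorems \ref{main} and \ref{clip} with $\delta/9$, halting algorithm \ref{alg:main} if it exceeds its budget. For the lower bounds take $\tau_0=h_0^2$. Then $h^2\le\tau\le h_0^2$ on $\mathcal P$, and $\log(s\tau_0/(32\delta))\ge L/7$.
\end{proof}

\section{Examples}

\subsection{Fields with interfaces}

The leverage distribution depends only on the column space, so it can be almost unchanged by a field that is far from constant.

\begin{proposition}\label{angles}
Let $\bPi$ and $\bPi_\bP$ be the orthogonal projectors onto the ranges of $\bU$ and $\bP^{1/2}\bU$, and let these ranges intersect in dimension $s-k$. Then $\tau\le k/s$ and $h^2\le\|\bPi-\bPi_\bP\|_{\mathrm F}^2/(2s)$.
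\end{proposition}

\begin{proof}
The diagonals of the projectors are $s\xi_i$ and $s\xi_i(\bP)$. Both dominate the diagonal of the projector onto the intersection, so $1-\tau=\sum_i\min\{\xi_i,\xi_i(\bP)\}\ge(s-k)/s$. Also, $s(1-h^2)=\sum_i\|\bPi\mathbf e_i\|\,\|\bPi_\bP\mathbf e_i\|\ge\Tr(\bPi\bPi_\bP)=s-\frac12\|\bPi-\bPi_\bP\|_{\mathrm F}^2$.
\end{proof}

Let $p$ be a positive constant plus positive multiples of the indicators of a fixed number of balls, similar to the isotropic test fields of \cite{PWNVW}. Let the reduced space consist of the hat functions of a quasi-uniform coarse mesh, whose width is of order $s^{-1/d}$. If the support of a hat function $\boldsymbol\phi$ meets none of the spheres, then $\bP^{1/2}\bD\boldsymbol\phi$ is a multiple of $\bD\boldsymbol\phi$. Only $O(s^{1-1/d})$ supports meet a sphere, so $h^2\le\tau=O(s^{-1/d})$ whatever the amplitudes. Theorems \ref{main} and \ref{fast} then need
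$$
O\Bigl(\frac L\beta\Bigl(\frac s\epsilon+\frac{s^{1-1/d}}{\epsilon^2}\Bigr)\Bigr)
$$
evaluations. The Monte Carlo term scales with the size of the interfaces, although the algorithms are given neither the interfaces nor the local basis.

\subsection{Lognormal fields}

On $\bU_J$ with independent, identically distributed lognormal entries, $\max_ir_i\to\infty$ in probability as $J\to\infty$. Hence the bound obtained from \eqref{strong} deteriorates under mesh refinement. Assumption \ref{tail} avoids this for every basis and covariance.

\begin{proposition}
Let $(\log p_i)$ be jointly Gaussian, with a common mean and variances at most $\sigma^2$, where $\sigma>0$. Put $\Lambda=\log(4s/(\epsilon\delta))$. For every $N$ and $\bU$, with probability at least $1-\delta$ over $\bP$, assumption \ref{tail} holds with $1/\beta=\exp(8\sigma^2+\sigma\sqrt{8\Lambda})$.
\end{proposition}

\begin{proof}
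Multiplying $\bPi_\bP\preceq\bI$ by $\bU^\top\bP^{-1/2}$ on the left and its transpose on the right gives $\bY^{-1}\preceq\bU^\top\bP^{-1}\bU$. Hence $r_i\le\sum_jw_{ij}\,p_i/p_j$, where the weights $w_{ij}=(\bu_i^\top\bu_j)^2/\ell_i$ sum to one over $j$. Jensen's inequality gives $\E r_i^{1+a}\le e^{2(1+a)^2\sigma^2}$ for $a>0$, and so
$$
\E\Tr\Bigl(\bY^{-1}\sum_{i:\,r_i>1/\beta}p_i\bu_i\bu_i^\top\Bigr)=\E\sum_{i:\,r_i>1/\beta}\ell_ir_i\le s\beta^ae^{2(1+a)^2\sigma^2}.
$$
For $a^2=1+\Lambda/(2\sigma^2)$ we have $(\Lambda+2(1+a)^2\sigma^2)/a=4\sigma^2(1+a)\le\log(1/\beta)$. The expectation is then at most $se^{-\Lambda}=\epsilon\delta/4$, and Markov's inequality finishes the proof.
\end{proof}

\section{Conclusions}

The sample size in \cite{PWNVW} has the best possible order for parameter-oblivious evaluation. One adaptive round reduces it by the factor $\epsilon+h^2$, under a weaker hypothesis, and in the range of corollary \ref{rate} further rounds cannot do better. Our results are theoretical and the constants have not been optimised. We have not estimated $h$ for globally supported bases obtained by proper orthogonal decomposition, and we leave open whether the arithmetic saving of theorem \ref{fast} can be combined with the condition-free guarantee of theorem \ref{main}.

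\appendix

\section{Proof of theorem \ref{clip}}\label{Aclip}

By \eqref{Fdef}, the map $F$ is monotone in the semidefinite order, $F(c\bX)\preceq cF(\bX)$ for $c\ge1$, and $F(\bX)\preceq\bX_0$. These properties let us control every iterate from concentration at two deterministic arguments.

We have $p_i/\xi_i=sr_i/(\bu_i^\top\bY^{-1}\bu_i)$. For $c\in\{1/2,2\}$, the matrix $\bY^{-1/2}F(c\bY)\bY^{-1/2}$ is therefore a mean of $n$ independent positive semidefinite matrices of norm $s\min\{r_{i_t},2c/\beta\}\le4s/\beta$. Its expectation is at most $\bI$. Only rows with $r_i>1/\beta$ are clipped, so by assumption \ref{tail} its expectation is at least $(1-\epsilon/4)\bI\succeq(1-\alpha/2)\bI$. Lemma \ref{bern}, with $B=V=4s/\beta$ and accuracy $\alpha/2$, shows that with probability at least $1-2\delta$,
$$
F(\bY/2)\succeq(1-\alpha)\bY,\qquad F(2\bY)\preceq(1+\alpha)\bY.
$$
Put $\lambda_j=\|\bY^{-1/2}\bX_j\bY^{-1/2}\|$. Since $\E\Tr(\bY^{-1}\bX_0)=s$, we have $\lambda_0\le s/\delta$ with probability at least $1-\delta$. Assume that all these events occur.

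We have $\bX_0\succeq F(\bY/2)\succeq(1-\alpha)\bY\succeq\bY/2$. By monotonicity and induction, $\bX_j\succeq(1-\alpha)\bY$ for all $j$. For the upper bound, $\bX_j\preceq\max\{1,\lambda_j/2\}\cdot2\bY$ implies
$$
\lambda_{j+1}\le(1+\alpha)\max\{1,\lambda_j/2\}\le\max\{1+\alpha,\tfrac34\lambda_j\}.
$$
Thus $\lambda_j\le\max\{1+\alpha,(3/4)^js/\delta\}$, which equals $1+\alpha$ for $j\ge4L$. \qed

\section{Proof of theorem \ref{adapt}}\label{Aadapt}

Let $\mathcal F_t$ be generated by $(i_j,\gamma_j)_{j\le t}$, and for the analysis continue the recursion up to $t=n$. Then $T$ is a bounded stopping time, and the function $a_t$ is $\mathcal F_{t-1}$-measurable. Put
$$
\bX_t=\bS_t-\bS_{t-1},\qquad \bM_t=\E[\bX_t\mid\mathcal F_{t-1}]=\frac1{b^2}\sum_i\frac{q_iz_i^2}{a_t(i)}\bv_i\bv_i^\top .
$$
The choice of $a_t$ ensures $0\preceq\bX_t\preceq\bI$ and $\Tr(\bR_t\bX_t)\le\gamma_t/s$.

\emph{Step 1: the observed variance.} By the Golden--Thompson inequality and $e^x\le1+2x$ on $[0,1]$,
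$$
\Tr e^{\bS_t}\le\Tr\bigl(e^{\bS_{t-1}}(\bI+2\bX_t)\bigr)\le e^{2\gamma_t/s}\,\Tr e^{\bS_{t-1}}.
$$
As $\sum_{t\le T}\gamma_t\le k$ and $L\le k/s$, we obtain $\|\bS_T\|\le\log s+2k/s\le3k/s$ on every run.

\emph{Step 2: the true variance.} We use the trace supermartingale method of \cite{TroppF}. It rests on the consequence of Lieb's theorem that $\E\Tr e^{\mathbf H+\bX}\le\Tr\exp(\mathbf H+\log\E e^{\bX})$ for fixed symmetric $\mathbf H$ and random symmetric $\bX$ \cite[Corollary 3.4.2]{Tropp}. Since $\log y\le y-1$, and $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\E[e^{-\bX_t}\mid\mathcal F_{t-1}]\preceq-\bM_t/2$. Therefore
$$
\Psi_t=\Tr\exp\Bigl(\frac12\sum_{j\le t}\bM_j-\bS_t\Bigr)
$$
is a supermartingale with $\Psi_0=s$. By optional stopping and Markov's inequality, $\Psi_T\le s/\delta$ with probability at least $1-\delta$. On this event $\sum_{t\le T}\bM_t\preceq2\bS_T+2L\bI\preceq(8k/s)\bI$. Because $\bar a(i)=T^{-1}\sum_{t\le T}a_t(i)$ and $x\mapsto1/x$ is convex,
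\begin{equation}\label{learned}
\sum_i\frac{q_iz_i^2}{\bar a(i)}\bv_i\bv_i^\top\preceq\frac{b^2}{T}\sum_{t\le T}\bM_t\preceq\frac{8kb^2}{sT}\bI .
\end{equation}

\emph{Step 3: accuracy.} Condition on a first batch for which \eqref{learned} holds. For $i\sim\boldsymbol\pi$, the matrix $\bW=sZz_i\bv_i\bv_i^\top/\bar a(i)$ satisfies
$$
\E\bW=\bDe,\qquad\|\bW\|\le sZb,\qquad\|\E\bW^2\|\le8sZkb^2/T.
$$
Using $sL\le k$, $kb/\alpha\le n$ and $T\le n$, the sample size required by lemma \ref{bern} is at most $16Zn^2/T+\frac43Zn\le m$. Hence $\|\hat\bDe-\bDe\|\le\alpha$ except with probability $\delta$.

\emph{Step 4: cost.} The $\gamma_t$ are independent with common mean $\mu=b^{-2}\sum_iq_iz_i^2$. If $\mu=0$ then $T=n$. Otherwise put $j=\min\{n,\lfloor k/(e^2\mu)\rfloor\}$. Then
$$
\Prob(\gamma_1+\dots+\gamma_j\ge k)\le\binom jk\mu^k\le(ej\mu/k)^k\le e^{-k}\le\delta .
$$
Outside this event $T\ge\min\{n,k/(e^2\mu)\}$. As $n\le2kb/\alpha$,
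$$
\frac{n^2}{T}\le n+\frac{e^2\mu n^2}{k}\le\frac{2kb}{\alpha}+\frac{4e^2k}{\alpha^2}\sum_iq_iz_i^2 .
$$
Finally, $k\le2sL$ and $Z=1+\Tr\bigl(\bar\bR\cdot s\sum_iq_i\bv_i\bv_i^\top\bigr)\le1+K$. This bounds $n+m$ as claimed. \qed

\section{Proof of theorem \ref{main}}\label{Amain}

Every row used belongs to the pilot sample or the pool, which proves the first claim.

\emph{Step 1: the pilot.} By theorem \ref{clip}, $\bY_0\approx_{\sqrt\epsilon/2}\bY$ with probability at least $1-3\delta$. Condition on such a pilot. Then $g_i=\min\{c_ir_i,2/\beta\}$, where
$$
c_i=\frac{\bu_i^\top\bY_0^{-1}\bu_i}{\bu_i^\top\bY^{-1}\bu_i}\in[\tfrac23,2],\qquad|c_i-1|\le\sqrt\epsilon .
$$
Define
$$
\bG=\bY_0^{-1/2}\bY\bY_0^{-1/2}=s\sum_i\xi_ic_ir_i\bv_i\bv_i^\top,\qquad \bG'=s\sum_i\xi_ig_i\bv_i\bv_i^\top .
$$
Rows with $r_i\le1/\beta$ are not clipped. With assumption \ref{tail} this gives
\begin{equation}\label{bias}
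\tfrac23\bI\preceq\bG\preceq2\bI,\qquad(1-\epsilon/4)\bG\preceq\bG'\preceq\bG .
\end{equation}
Put $\omega_i=(g_i-1)^2+\beta^{-1}\mathbf 1[g_i<1/3]$, so that $0\le\omega_i\le4/\beta^2$. We have $|g_i-1|\le2\min\{|r_i-1|,1/\beta\}+\sqrt\epsilon$, and $g_i<1/3$ implies $r_i<1/2$. Hence $\sum_i\xi_i\omega_i\le8\mathcal D+2\epsilon$.

\emph{Step 2: the pool.} Let $\bar\bG=s\sum_iq_ig_i\bv_i\bv_i^\top$ and $\bar\omega=\sum_iq_i\omega_i$. Lemma \ref{bern}, with $B=2s/\beta$ and $V=2B$, gives with probability at least $1-\delta$
\begin{equation}\label{pool}
\|\bar\bG-\bG'\|\le\epsilon/6,\qquad\text{and hence}\qquad\|\bar\bG\|\le25/12 .
\end{equation}
From $e^x\le1+2x$ on $[0,1]$ we get $\E\exp(M\beta^2\bar\omega/4)\le\exp(M\beta^2\sum_i\xi_i\omega_i/2)$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{omega}
\bar\omega\le2\sum_i\xi_i\omega_i+\frac{4L}{\beta^2M}\le16\mathcal D+\frac{5\epsilon}\beta .
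\end{equation}
Condition on a pool satisfying \eqref{pool} and \eqref{omega}. The set $\mathcal I$ is now fixed.

\emph{Step 3: the semidefinite program.} The indicator of $\{i:g_i\ge1/3\}$ is feasible, because
$$
s\sum_{i:\,g_i\ge1/3}q_i\bv_i\bv_i^\top\preceq3\bar\bG\preceq7\bI .
$$
The maximiser therefore satisfies $\sum_iq_i(1-\theta_i)\le\sum_{i:\,g_i<1/3}q_i\le\beta\bar\omega$. Thresholding at $1/2$ gives
$$
\zeta\le2\beta\bar\omega,\qquad s\sum_{i\in\mathcal I}q_i\bv_i\bv_i^\top\preceq14\bI .
$$

\emph{Step 4: accuracy.} Write $\bar\bG=s\sum_{i\in\mathcal I}q_i\bv_i\bv_i^\top+\bDe+\bE$, where
$$
\bDe=s\sum_{i\in\mathcal I}q_i(g_i-1)\bv_i\bv_i^\top,\qquad\bE=s\sum_{i\notin\mathcal I}q_ig_i\bv_i\bv_i^\top .
$$
Theorem \ref{adapt} applies with $K=14$ and $\sum_iq_iz_i^2\le\bar\omega$. With probability at least $1-3\delta$ it gives $\|\hat\bDe-\bDe\|\le\epsilon/6$ from at most $CsL(1/(\beta\epsilon)+\bar\omega/\epsilon^2)$ evaluations.

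If $\zeta>0$, the summands of $\hat\bE$ are positive semidefinite, have norm at most $B=2s\zeta/\beta$, and have mean $\bE\preceq\bar\bG$. Lemma \ref{bern}, with $V=25B/12$ and accuracy $\epsilon/6$, asks for at most $308\,s\zeta L/(\beta\epsilon^2)\le2\zeta M$ samples. Thus $\|\hat\bE-\bE\|\le\epsilon/6$ with probability at least $1-\delta$. If $\zeta=0$, both matrices vanish.

Adding the three errors, $\hat\bG=\bY_0^{-1/2}\hat\bY\bY_0^{-1/2}$ satisfies $\|\hat\bG-\bG'\|\le\epsilon/2$. By \eqref{bias}, $(\epsilon/2)\bI\preceq(3\epsilon/4)\bG$, and therefore $\hat\bG\approx_\epsilon\bG$. This is the assertion $\hat\bY\approx_\epsilon\bY$. The failure probabilities add up to $9\delta$.

\emph{Step 5: cost.} The pilot takes $CsL/(\beta\epsilon)$ evaluations, and $\hat\bE$ takes $\lceil2\zeta M\rceil\le1+CsL\bar\omega/\epsilon^2$. Together with the cost of $\hat\bDe$ and \eqref{omega}, this proves the bound in terms of $\mathcal D$.

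It remains to compare $\mathcal D$ with $h^2$. For $r\le1+1/\beta$ we have $(\sqrt r+1)^2\le2(r+1)\le6/\beta$, and so
$$
\min\{|r-1|,1/\beta\}^2\le\frac6\beta(\sqrt r-1)^2 .
$$
For larger $r$ the left side is constant and the right side increases, so the inequality holds for all $r\ge0$. Also $\mathbf 1[r<1/2]\le12(\sqrt r-1)^2$. Averaging over $\bxi$ gives $\mathcal D\le36h^2/\beta$. \qed

\section{Proof of theorem \ref{fast}}\label{Afast}

Compute $\bY_0$ as in algorithm \ref{alg:main}, and condition on $\bY_0\approx_{\sqrt\epsilon/2}\bY$, which has probability at least $1-3\delta$. Then $\lambda=\|\bY_0\|$ lies between $\frac12\|\bY\|$ and $\frac32\|\bY\|$. Set
$$
p_i'=\min\{p_i,2\lambda/\beta\},\qquad \bv_i=\bu_i/\|\bu_i\|,\qquad z_i=(p_i'-\bv_i^\top\bY_0\bv_i)/\lambda .
$$
Run algorithm \ref{alg:res} with $\bq=\bxi$, $b=2/\beta$ and $\alpha=\epsilon/2$, noting that $K=1$. Return $\hat\bY=\mathcal T[\bY_0]+\lambda\hat\bDe$.

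\emph{Accuracy.} Put $\bY'=\bY(\bP')=\mathcal T[\bY_0]+\lambda\bDe$. A clipped row has $r_i\ge p_i/\|\bY\|>1/\beta$, so $(1-\epsilon/4)\bY\preceq\bY'\preceq\bY$. On the event of theorem \ref{adapt},
$$
\|\hat\bY-\bY\|\le\lambda\epsilon/2+\epsilon\|\bY\|/4\le\epsilon\|\bY\| .
$$

\emph{Sample size.} As $\bY'\preceq\bY$, unclipped rows have $\xi_i(\bP')\ge\xi_i(\bP)$. Multiplying assumption \ref{tail} by $\bY^{-1}$ and taking traces shows that the clipped rows have $\bxi(\bP)$-mass at most $\epsilon/4$. So $\bxi(\bP')$ is within $\epsilon/4$ of $\bxi(\bP)$ in total variation, and hence within $\tau+\epsilon/4$ of $\bxi$. Apply lemma \ref{comm} to $\bP'$. Using $\|\bP'\|\le2\lambda/\beta$, $\|\bY'\|\le2\lambda$ and $\|\bY'-\bY_0\|\le2\lambda\sqrt\epsilon$, we get
$$
\sum_i\xi_iz_i^2\le\frac{8(\tau+\epsilon/4)}{\beta}+8\epsilon\le\frac{10(\tau+\epsilon)}{\beta}.
$$
Theorem \ref{adapt} now gives the stated $m$, which also covers the pilot.

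\emph{Arithmetic.} The pilot takes $O(L)$ iterations of cost $O(ms^2)$, and applying $\mathcal T$ costs $O(s^4)$. The matrix $\bS_t$ changes at most $k=O(sL)$ times, so the matrix exponentials and their average cost $O(s^4L)$. Here $Z=2$ and $\pi_i=\frac12\bu_i^\top(\bI/s+\bar\bR)\bu_i$. Thus $\bxi$ and $\boldsymbol\pi$ are explicit mixtures of distributions $i\mapsto(\bu_i^\top\mathbf x)^2$ with $\|\mathbf x\|=1$, taken over the coordinate vectors and over the eigenvectors of $\bar\bR$, respectively. A binary tree of partial Gram matrices, occupying $O(Ns)$ numbers, draws from any such distribution in $O(s^2\log(2N))$ operations \cite[Lemma 3.2]{BMMGBD}. Adding these costs proves the theorem. \qed

\section{Proof of theorem \ref{lower}}\label{Alower}

For $i$ in block $j$ we have $r_i=p_i/y_{jj}$, where $y_{jj}\ge1$ is the block mean. Hence \eqref{strong} holds, and
\begin{equation}\label{taub}
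\tau=\sum_i\xi_i\max\{1-r_i,0\}\le\frac1s\sum_j(y_{jj}-1).
\end{equation}
We may assume that no index is evaluated twice. Let $m_j$ be the number of evaluations in block $j$, and put $k=\lfloor s\tau_0/2\rfloor$, so that $k\ge1$ and $s\tau_0/4\le k\le s/2$. Choose a set $\mathcal B$ of blocks and a level $\theta_0$ as follows.
\begin{itemize}
\item For a general algorithm, $\mathcal B=\{s\}$ and $\theta_0=\tau_0/2$.
\item For an oblivious algorithm, $\E m_j$ does not depend on $\bP$. Let $\mathcal B$ consist of the $2k$ blocks with the smallest values of $\E m_j$, and let $\theta_0=1/2$.
\end{itemize}
In both cases $|\mathcal B|\ge2k$, $\theta_1\doteq\theta_0+10\epsilon\le1$, and for every input
\begin{equation}\label{budget}
\sum_{j\in\mathcal B}\E m_j\le|\mathcal B|\,m/s .
\end{equation}

\emph{The inputs.} For $x\subset\mathcal B$ with $|x|\in\{k-1,k\}$, give the blocks of $x$ level $\theta_1$, the other blocks of $\mathcal B$ level $\theta_0$, and all remaining blocks level $0$. In both cases the average level is at most $\tau_0$. In a block of level $\theta$, let each $p_i$ independently equal $1/\beta$ with probability $\beta\theta$, and $1$ otherwise. Write $\Prob_x$ for the joint law of this input and the algorithm.

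As $J\to\infty$, the mean of a block of level $\theta$ converges in probability to $1+(1-\beta)\theta<2$. By \eqref{taub}, for $J$ large in terms of the parameters only, the following holds with probability at least $1-\delta$: $\bP\in\mathcal P$, and every block mean differs from its limit by less than $\epsilon/2$. The limits for $\theta_0$ and $\theta_1$ differ by at least $5\epsilon$, while a successful run estimates every block mean within $2\epsilon$. Rounding to the nearer limit thus gives a set $\hat x$ with $\Prob_x(\hat x=x)\ge1-2\delta$.

\emph{Change of measure.} We follow the standard argument for adaptive sampling, as in \cite{KCG}. Let $\mathrm{kl}$ denote binary relative entropy. It satisfies
$$
a\log(1/a')-\log2\le\mathrm{kl}(a,a')\le\frac{(a-a')^2}{a'(1-a')}.
$$
Fix $x$ with $|x|=k-1$ and $j\in\mathcal B\setminus x$, and put $y=x\cup\{j\}$. By the chain rule, the relative entropy between the laws of the transcript under $\Prob_x$ and $\Prob_y$ is $\E_x[m_j]\,\mathrm{kl}(\beta\theta_0,\beta\theta_1)$. Since $\beta\theta_1\le1/2$ and $\Prob_x(\hat x=x)\ge1/2$, data processing gives
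$$
\frac{200\beta\epsilon^2}{\theta_1}\,\E_x[m_j]\ \ge\ \mathrm{kl}\bigl(\Prob_x(\hat x=x),\Prob_y(\hat x=x)\bigr)\ \ge\ \frac12\log\frac1{4\,\Prob_y(\hat x=x)} .
$$
For each $y$ of size $k$, the $k$ events $\{\hat x=y\setminus\{j\}\}$, $j\in y$, are disjoint failures under $\Prob_y$. The average of $\Prob_y(\hat x=x)$ over all pairs $(x,j)$ is therefore at most $2\delta/k$. By Jensen's inequality, the average of $\E_x[m_j]$ over these pairs is at least $\frac{\theta_1}{400\beta\epsilon^2}\log\frac k{8\delta}$. Each $x$ is paired with $|\mathcal B|-k+1\ge|\mathcal B|/2$ indices $j$, so some $x$ satisfies
$$
\sum_{j\in\mathcal B}\E_x[m_j]\ge\frac{|\mathcal B|\,\theta_1}{800\beta\epsilon^2}\log\frac{s\tau_0}{32\delta}.
$$
Combine this with \eqref{budget}. The two claims follow because $\theta_1\ge(\epsilon+\tau_0)/2$ in the general case and $\theta_1\ge1/2$ in the oblivious case. \qed

\end{document}
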